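# Even Weak Learning of Bayesian Networks is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an efficient structure-learning algorithm can be forced to miss almost all of the dependence in its data, even when the data are unlimited and come from a sparse, fully observed Bayesian network. For every $\varepsilon>0$ there is a $k=\mathrm{poly}(1/\varepsilon)$ such that, given a distribution over $n$ binary variables with entropy at most $\varepsilon n$, it is NP-hard to distinguish two cases. In the first, a network with at most $k$ parents per node represents the distribution exactly. In the second, every network with at most $n/k$ parents per node has log-loss at least $(1-\varepsilon)n$, which is almost the loss of the empty graph. The result holds with independence, inference and information oracles. It implies that, unless P = NP, the fraction of the optimal likelihood gain that can be guaranteed in polynomial time is $k^{-\Theta(1)}$. Under an assumption on sparse noisy parities, the hardness extends to models with unlimited parents and arbitrary polynomial-size circuits as conditional distributions.

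## 1 INTRODUCTION

Finding the best Bayesian network is hard. Chickering (1996) proves this for a Bayesian score on small samples. Chickering, Meek and Heckerman (2003) prove it in the large-sample limit, where the task is to find the network with the fewest parameters that represents the generative distribution. Bhattacharyya, Choo, Gayen and Myrisiotis (2025) extend that result to the case in which a network within the parameter bound is promised to exist.

These theorems are the usual justification for heuristic search, but they say little about how well such a search can do. In the reduction of Chickering et al. (2003), it is easy to write down a network that represents the distribution exactly and has only about one percent more parameters than the best one. A practitioner would be content with that network. The question that matters in practice is therefore whether we can efficiently find a *good* network, perhaps a much larger one than necessary, when a sparse network generated the data.

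The obstacle is not statistical, because polynomially many samples suffice (Brustle, Cai and Daskalakis, 2020). Efficient algorithms are known under further assumptions, such as a tree structure (Chow and Liu, 1968), faithfulness (Spirtes, Glymour and Scheines, 2000), or a known chordal skeleton (Bhattacharyya, Gayen, John, Sen and Vinodchandran, 2024). With bounded total degree and probabilities bounded away from zero, one can learn a factor graph instead (Abbeel, Koller and Ng, 2006). Without assumptions, Ziegler (2008) guarantees roughly a $1/k$ fraction of the improvement that the best $k$-parent network makes over the empty graph. On the negative side, Dasgupta (1999) shows that the log-loss of the best polytree is hard to approximate within some constant factor, and Harviainen, Sommer and Sorge (2026) give stronger bounds for polytrees with arbitrary local scores. None of these results excludes an efficient algorithm that comes within a hundredth of a bit per variable of every sparse generative network.

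We show that, unless P = NP, not even a far weaker guarantee is possible. Suppose that a $k$-parent network over $n$ binary variables generates the data and compresses each record to $\varepsilon n$ bits. We prove that it is NP-hard to find a network that compresses a record to fewer than $(1-\varepsilon)n$ bits. Here $\varepsilon$ is an arbitrarily small constant and $k=\mathrm{poly}(1/\varepsilon)$. The learner may use $n/k$ parents per node, and hence exponentially many parameters, and it need only output the graph.

The reduction makes most of the variables predictable from a small number of hidden keys. The keys can be read from early variables if the variable ordering encodes a satisfying assignment of a given formula. If the formula is unsatisfiable, then under every ordering most keys stay hidden until almost no variables are left to predict.

Several ingredients come from other areas. Monotone formulas derived from probabilistically checkable proofs appear in Alekhnovich, Buss, Moran and Pitassi (2001), and Hirahara (2022) combines such formulas with secret sharing to prove that learning programs is hard. We mask the shares with the coset coding of Ozarow and Wyner (1984). Lemma 10 adapts the closure arguments used in proof complexity (Alekhnovich and Razborov, 2001).

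## 2 BACKGROUND

All observed variables are binary, logarithms have base two, and bits are added in $\mathbb F_2$. Let $p$ be a distribution over $X_1,\dots,X_n$, and let $\mathcal G$ be a DAG in which $X_i$ has parents $\mathbf{Pa}_i$. With full conditional tables, $\mathcal G$ has $\sum_i 2^{|\mathbf{Pa}_i|}$ parameters. It *includes* $p$ if some choice of tables gives $p$. The *loss* of $\mathcal G$ is

$$\mathcal L(\mathcal G)=\sum_i H(X_i\mid \mathbf{Pa}_i)=\min_{\hat p}\ \mathbb E_p[-\log \hat p(X)]=H(p)+\min_{\hat p}\mathrm{KL}(p\,\|\,\hat p),$$

where $\hat p$ ranges over the networks with structure $\mathcal G$. The empty graph $\mathcal G_\emptyset$ has loss at most $n$. The *gain* of $\mathcal G$ is $\mathcal L(\mathcal G_\emptyset)-\mathcal L(\mathcal G)=\sum_i I(X_i;\mathbf{Pa}_i)$.

A distribution is *linear* if each variable is a linear form in a common set of independent uniform bits. It is specified by the matrix of these forms, and the entropy of a set of variables is the rank of their forms. Thus $H(X_i\mid\mathbf{Pa}_i)$ is $0$ if $X_i$ is a sum of some of its parents, and is $1$ otherwise.

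We study the following promise problem.

**GAP-LEARN$(k,\varepsilon)$**
INSTANCE: A linear distribution $p$ over $n$ variables with $H(p)\le\varepsilon n$.
YES: Some DAG with at most $k$ parents per node includes $p$.
NO: Every DAG with at most $n/k$ parents per node has loss at least $(1-\varepsilon)n$.

Our reduction starts from LABEL COVER. An instance consists of a bipartite graph $(U,V,E)$ that is regular on each side, label sets $\Sigma_U$ and $\Sigma_V$, and a surjection $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling *satisfies* $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

**Theorem 1 (Arora et al., 1998; Raz, 1998; Feige, 1998)** *For each fixed $\delta\in(0,1/2)$, a 3-CNF formula can be mapped in polynomial time to an instance of LABEL COVER whose degrees and label sets have size $\mathrm{poly}(1/\delta)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies a $\delta$ fraction of the edges.*

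A *monotone formula* is a tree of AND and OR gates whose leaves are labeled by *atoms*. A set of atoms *satisfies* the formula if making exactly those atoms true makes the formula true. To *share* a bit according to the formula, we place the bit at the root and work downward. An OR gate copies its bit to each child. An AND gate gives its children bits that are uniformly random subject to summing to its own bit. The bits that reach the leaves are the *shares*. They are linear forms in the shared bit and in fresh uniform bits.

**Lemma 2 (Benaloh and Leichter, 1988)** *If a set of atoms satisfies the formula, the shared bit is a sum of shares at leaves labeled by those atoms. Otherwise, the shares at all such leaves are jointly independent of the shared bit.*

We need two kinds of expander. For a set $S$ of vertices, $\Gamma(S)$ denotes its set of neighbors. The first statement is the expander mixing lemma, applied to a power of an explicit constant-degree expander.

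**Lemma 3 (see Hoory, Linial and Wigderson, 2006)** *For fixed $\eta,\zeta\in(0,1/2)$ and any $m$, we can construct in polynomial time a regular multigraph on $m$ vertices, of degree $\mathrm{poly}(1/(\eta\zeta))$, in which $|S|\ge\eta m$ implies $|\Gamma(S)|\ge(1-\zeta)m$.*

**Theorem 4 (Capalbo, Reingold, Vadhan and Wigderson, 2002)** *There is an absolute constant $c_0\in(0,1)$ with the following property. For fixed $t\ge4$, all sufficiently large $M$, and $N\le tM$, we can construct in polynomial time a bipartite graph with $N$ left vertices, $M$ right vertices, and left degrees at most $D$, where $1\le D\le(\log t)^{O(1)}$. Every set $S$ of at most $c_0M/D$ left vertices has $|\Gamma(S)|\ge D|S|/2$.*

From now on, $c=c_0/4$.

**Corollary 5** *For fixed integers $j,B\ge2$, all sufficiently large $m$, and $N\le Bm$, we can construct in polynomial time a bipartite graph with $N$ left and $m$ right vertices, and an integer $d$ with $j\le d\le j(\log jB)^{O(1)}$. Left degrees are at most $d$, right degrees are at most $2Bd$, and every set $S$ of left vertices satisfies*

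$$|S|\le cm/d\quad\Longrightarrow\quad|\Gamma(S)|\ge d|S|/2. \tag{1}$$

**Proof:** Apply Theorem 4 with $M=\lfloor m/(2j)\rfloor\ge m/(4j)$ and $t=4jB$. Join the left side to $j$ disjoint copies of the right side, and put $d=jD$. This gives (1) with at most $m/2$ right vertices. Next, split each right vertex of degree $x>2Bd$ into $\lceil x/(2Bd)\rceil$ vertices of degree at most $2Bd$. There are at most $Bmd$ edges, so this adds at most $m/2$ vertices, and it shrinks no neighborhood. Finally, add isolated right vertices to reach $m$. □

**Lemma 6** *Let $0<\rho<1$, $\ell=\lceil4/\rho\rceil$ and $s\le\rho L/2$. There is a matrix $A\in\mathbb F_2^{s\times L}$ such that, for every set $J$ of at least $\rho L$ columns, the space $\{\lambda:\lambda^{\top}A\text{ vanishes on }J\}$ has dimension less than $\ell$.*

**Proof:** Choose $A$ uniformly. A given list of $\ell$ independent vectors lies in the space for a given $J$ with probability $2^{-\ell|J|}$. The failure probability is therefore at most $2^L2^{s\ell}2^{-\ell\rho L}\le2^{-L}$. □

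## 3 MAIN RESULTS

Section 3.1 maps a 3-CNF formula $\varphi$ to a distribution. Section 3.2 proves that this map is a reduction to GAP-LEARN. Section 3.3 treats oracles, approximation ratios, finite datasets, and models whose conditional distributions are not tables.

Throughout, $\varepsilon\in(0,1/4]$ is fixed. We put $\rho=\varepsilon^3/2048$ and $\zeta=c/48$, and we let $q$ be a prime between $2/\varepsilon$ and $4/\varepsilon$.

### 3.1 A REDUCTION FROM 3-SAT TO GAP-LEARN

We first replace $\varphi$ by a list of small monotone formulas. If $\varphi$ is satisfiable, a small set of atoms satisfies them all. Otherwise, nearly all of the atoms are needed to satisfy even a few of them.

**Lemma 7** *There is an integer $g=\mathrm{poly}(1/\varepsilon)$, with $g\ge q$, such that from $\varphi$ we can construct in polynomial time a set $I$ and monotone formulas $\Psi_1,\dots,\Psi_m$ over the atoms $I\times\mathbb F_q$ with the following properties.*

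1. *Each formula has at most $g$ leaves, each atom labels at most $g$ leaves in total, and $m/g\le q|I|\le gm$.*
2. *If $\varphi$ is satisfiable, there is a map $\sigma:I\to\mathbb F_q$ such that $\{(i,\sigma(i)):i\in I\}$ satisfies every formula.*
3. *If $\varphi$ is unsatisfiable, any set that omits at least a $\rho$ fraction of the atoms satisfies at most $\zeta m$ formulas.*

**Proof:** Apply Theorem 1 with $\delta=\rho^3/(64q)$. Identify $\Sigma_U$ with a subset of $\mathbb F_q^w$, where $q^w\le q|\Sigma_U|$, and put $I=U\times\mathbb F_q^w$. The *codeword* of label $a$ at vertex $u$ is the set of atoms $((u,z),\langle a,z\rangle)$ for $z\in\mathbb F_q^w$. For $v\in V$, define

$$\Phi_v=\bigvee_{b\in\Sigma_V}\ \bigwedge_{e=(u,v)}\ \bigvee_{a:\,\pi_e(a)=b}\ \bigwedge_{z\in\mathbb F_q^w}\big((u,z),\langle a,z\rangle\big).$$

Let $m=|V|$, and place the graph of Lemma 3 on $V$, with $\eta=\rho/8$. Let $\Psi_y$ be the conjunction of $\Phi_v$ over the neighbors $v$ of $y$. All degrees and label sets have size $\mathrm{poly}(1/\varepsilon)$, which gives property 1. The codewords of a labeling that satisfies every edge give property 2.

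For property 3, let $O$ omit at least a $\rho$ fraction of the atoms. Call $u$ *deficient* if $O$ omits at least a $\rho/2$ fraction of the atoms at $u$. At least a $\rho/2$ fraction of $U$ is deficient. The *list* of $u$ is the set of labels whose codewords at $u$ lie in $O$.

Suppose that a deficient $u$ has a list of size $J\ge1$. Draw $a$ and $a'$ independently from the list, and draw $z$ uniformly. Let $n_z$ be the number of values that $\langle\cdot,z\rangle$ takes on the list, so that $\mathbb E\,n_z\le q(1-\rho/2)$. Then

$$\frac1J+\frac1q\ \ge\ \Pr[\langle a,z\rangle=\langle a',z\rangle]\ \ge\ \mathbb E\frac1{n_z}\ \ge\ \frac1{q(1-\rho/2)}\ \ge\ \frac{1+\rho/2}{q}.$$

Hence $J\le2q/\rho$.

By regularity, at least $\rho m/4$ vertices $v$ have at least a $\rho/4$ fraction of their edges going to deficient vertices. Suppose that $O$ satisfies $\Phi_v$ for at least $\rho m/8$ of them. Give each such $v$ a label $b$ that witnesses $\Phi_v$. Give each deficient $u$ with a nonempty list a random label from that list. The expected fraction of satisfied edges is at least $(\rho/8)(\rho/4)(\rho/(2q))=\delta$, which is a contradiction. So at least $\rho m/8$ of the formulas $\Phi_v$ are false. By Lemma 3, at most $\zeta m$ of the formulas $\Psi_y$ are true. □

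By taking disjoint copies of the LABEL COVER instance, we may assume that $m$ exceeds both the length of $\varphi$ and any given constant.

**Constants.** Put

$$\ell=\lceil4/\rho\rceil,\qquad \mu=\ell g+1,\qquad \Delta=\lceil5\mu/\zeta\rceil,\qquad L=\lceil\varepsilon^{-C}\rceil,$$

where $C$ is a sufficiently large absolute constant. Each atom $\alpha$ has a *block* of $L$ *data indices* $r=(\alpha,l)$, for $1\le l\le L$. There are $N=q|I|L\le gLm$ data indices.

Apply Corollary 5 with $j=g\Delta$ and $B=gL$. The left vertices are the data indices, and the right vertices $y=1,\dots,m$ are called *keys*. Put

$$\beta=\Delta\lceil\log(2Bd+1)\rceil,\qquad s=g\beta.$$

Because $s=O(g\Delta\log(L/\varepsilon))$, we can choose $C$ so that $s\le\rho L/2$. Let $A$ be the matrix of Lemma 6. It has constant size and can be found by exhaustive search.

Give each edge $(r,y)$ a vector $\gamma_{r,y}\in\mathbb F_2^\beta$, in such a way that any $\Delta$ or fewer vectors at the same key are linearly independent. We can choose the vectors one at a time, because each must avoid at most $(2Bd+1)^{\Delta-1}<2^\beta$ sums of earlier ones.

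Finally, let $k$ be any fixed integer with

$$k\ \ge\ 8dg^2L^2/c. \tag{2}$$

The right side is bounded by a fixed polynomial in $1/\varepsilon$, independent of $\varphi$.

**Hidden bits.** We draw the following independently:

- a uniform *mask* $Z_{i,l}\in\mathbb F_2$ for each $i\in I$ and $1\le l\le L$;
- a uniform vector $K_y\in\mathbb F_2^\beta$ for each key $y$;
- a *noise bit* $E_r$ for each data index, all with the same distribution.

The noise bits are identically zero except in Theorem 18.

Share each coordinate of each $K_y$ according to $\Psi_y$, using fresh random bits every time. Let $T_\alpha\in\mathbb F_2^s$ list all shares at leaves labeled $\alpha$, padded with zeros. The *bits of key $y$* are the coordinates of $K_y$ together with the random bits used to share them.

**Observed variables.** For each data index $r=((i,a),l)$ there is a *data variable*

$$Y_r=Z_{i,l}+\sum_{y\in\Gamma(r)}\langle\gamma_{r,y},K_y\rangle+E_r. \tag{3}$$

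Let $Y_\alpha\in\mathbb F_2^L$ be the vector of data variables in the block of $\alpha$. For each atom there is a vector of $s$ *lock variables*

$$C_\alpha=T_\alpha+AY_\alpha. \tag{4}$$

Thus the shares of an atom can be read once its lock and its whole block are known. The distribution $p$ is the joint distribution of the data and lock variables.

There are $q|I|s\le\rho N/2$ lock variables, so the total number $n$ of variables satisfies $N\ge(1-\rho)n$ and $n\le2gLm$. We may assume that $n\ge k$. The data variables are determined by the $N/q$ masks, the noise, and the $\beta m\le q|I|s$ key coordinates. Therefore

$$H(p)\ \le\ \big(1/q+\rho+H(E_r)\big)\,n. \tag{5}$$

Without noise, $p$ is linear and $H(p)\le\varepsilon n$. The construction takes deterministic polynomial time.

Each observed variable depends on a bounded number of hidden bits. So $p$ can also be presented as the marginal of a polynomial-size Bayesian network, which is the input format of Chickering et al. (2003).

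### 3.2 REDUCTION PROOFS

We begin with satisfiable formulas. This direction holds with or without noise.

**Theorem 8** *If $\varphi$ is satisfiable, then some DAG with at most $k$ parents per node includes $p$.*

**Proof:** Take $\sigma$ from Lemma 7, and call the atoms $(i,\sigma(i))$ *chosen*. List the variables as $X_1,\dots,X_n$ in four stages, and associate a bit $\xi_j$ with each $X_j$.

1. First come the data variables of chosen atoms. Here $\xi_j=X_j$.
2. Next come the lock variables of chosen atoms. Here $\xi_j$ is the corresponding entry of $T_\alpha$.
3. Next come the other data variables. For $r=((i,a),l)$, put $r'=((i,\sigma(i)),l)$ and $\xi_j=E_r+E_{r'}$.
4. Last come the other lock variables. Again $\xi_j$ is the corresponding entry of $T_\alpha$.

We claim that $X_j+\xi_j$ is always a sum of at most $t=1+2dg(L+s)$ earlier variables. This is trivial in stage 1, and it follows from (4) in stages 2 and 4. In stage 3, equation (3) shows that $X_j+\xi_j$ is $Y_{r'}$ plus a linear function of at most $2d$ of the vectors $K_y$. By Lemma 2 and (4), each $K_y$ is a linear function of the data and lock variables of at most $g$ chosen atoms. This proves the claim. In particular, $(X_1,\dots,X_j)$ and $(\xi_1,\dots,\xi_j)$ determine each other for every $j$.

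Partition the bits $\xi_j$ into groups. Each stage-1 bit and each padding zero is a group by itself. The $q-1$ stage-3 bits with a common $(i,l)$ form a group. The shares of one coordinate of one key form a group. Each group has at most $g$ members.

The groups are mutually independent. Indeed, the stage-1 bits contain distinct masks, so they are uniform and jointly independent of all hidden bits other than the masks. The remaining groups depend on disjoint sets of those other hidden bits.

Hence the distribution of $\xi_j$ given its predecessors depends only on the earlier members of its group. Each of these is a sum of at most $t+1$ variables preceding $X_j$. It follows that the distribution of $X_j$ given its predecessors depends on at most $g(t+1)\le4dg^2L\le k$ of them. We take those as its parents. □

For the other direction, we measure what the locks reveal when some data variables are unavailable. Fix a set $F$ of at least $2\rho N$ data indices. For each atom, let

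$$\Lambda_\alpha=\{\lambda\in\mathbb F_2^s:\ \lambda^\top A\text{ vanishes at every }l\text{ with }(\alpha,l)\in F\}.$$

These are the combinations of lock variables in which no unavailable data variable appears. Write $\langle\lambda,T_\alpha\rangle_y$ for the part of $\langle\lambda,T_\alpha\rangle$ that comes from shares of key $y$. Define

$$\mathcal U_y=\mathrm{span}\{\langle\lambda,T_\alpha\rangle_y:\ \alpha\text{ an atom},\ \lambda\in\Lambda_\alpha\},\qquad U_y=\{\gamma\in\mathbb F_2^\beta:\ \langle\gamma,K_y\rangle\in\mathcal U_y\}.$$

The first is a space of linear forms in the bits of key $y$. The second records which of those forms depend on $K_y$ alone.

**Lemma 9** *If $\varphi$ is unsatisfiable, then $\dim U_y\le\ell g$ for all but at most $\zeta m$ keys.*

**Proof:** Call an atom *closed* if at least $\rho L$ indices of its block lie in $F$, and *open* otherwise. Because $|F|\ge2\rho N$, at least a $\rho$ fraction of the atoms are closed. By Lemma 7, the open atoms satisfy at most $\zeta m$ formulas.

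Consider a key $y$ whose formula they do not satisfy, and let $\mathcal O$ be the span of its shares at open atoms. By Lemma 2, $\mathcal O$ contains no nonzero form in $K_y$ alone. At most $g$ closed atoms occur in $\Psi_y$, and each has $\dim\Lambda_\alpha<\ell$ by Lemma 6. Thus $\mathcal U_y$ has dimension at most $\ell g$ modulo $\mathcal O$. The map $\gamma\mapsto\langle\gamma,K_y\rangle$ is injective modulo $\mathcal O$, so $\dim U_y\le\ell g$. □

The spaces $U_y$ need not be zero, and the learner can influence them through $F$. The next lemma shows that they help to predict only a small set of variables.

For sets $S$ and $W$ of data indices, define

$$\gamma_y(S)=\sum_{r\in S\cap\Gamma(y)}\gamma_{r,y},\qquad U_y(W)=U_y+\mathrm{span}\{\gamma_{r,y}:r\in W\cap\Gamma(y)\}.$$

Let $\Pi(W)$ be the set of keys $y$ such that $W$ meets the block of some atom in $\Psi_y$. By Lemma 7, $|\Pi(W)|\le g|W|$. Put $\kappa=cm/(2d)$. We call $S$ *$W$-weak* if it is disjoint from $W$, has $1\le|S|\le\kappa$, and satisfies

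$$\gamma_y(S)\in U_y(W)\quad\text{for every }y\notin\Pi(W\cup S).$$

**Lemma 10** *If $\varphi$ is unsatisfiable, there is a set $W$ with $|W|\le\rho N/2$ for which no set is $W$-weak.*

**Proof:** Start with $W_0=\emptyset$. As long as a $W_{i-1}$-weak set $S_i$ exists, put $W_i=W_{i-1}\cup S_i$. We show that $|W_i|$ never exceeds $4\mu m/d$. This suffices, because $d\ge g\Delta$ gives $4\mu m/d\le m/g\le N/L\le\rho N/2$.

Suppose that $W=S_1\cup\dots\cup S_t$ is the first set to exceed the bound. Then

$$4\mu m/d<|W|\le5\mu m/d.$$

Let $\Theta$ consist of the keys with $\dim U_y>\ell g$, the keys in $\Pi(W)$, and the keys with more than $\Delta$ neighbors in $W$. These three sets have sizes at most $\zeta m$, $g|W|$ and $d|W|/\Delta$, and the last two numbers are also at most $\zeta m$. Hence $|\Theta|\le cm/16$. We estimate

$$Q=\sum_{i=1}^t|\Gamma(S_i)\setminus\Theta|$$

in two ways.

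*Upper bound.* Fix $y\notin\Theta$. The vectors $\gamma_{r,y}$ with $r\in W\cap\Gamma(y)$ are linearly independent. Suppose that $y\in\Gamma(S_i)$. Because $S_i$ is $W_{i-1}$-weak and $y\notin\Pi(W)$, the space $U_y$ contains $\gamma_y(S_i)$ plus some combination of vectors indexed by $W_{i-1}$. This element uses at least one vector indexed by $S_i$, and none indexed by a later set. The elements obtained for different $i$ are therefore linearly independent. So $y$ lies in $\Gamma(S_i)$ for at most $\ell g$ values of $i$, and $Q\le\ell gm$.

*Lower bound.* Let $R$ be a largest set of data indices with

$$|R|\le cm/d\qquad\text{and}\qquad|\Gamma(R)\setminus\Theta|\le d|R|/4.$$

The empty set meets both conditions, so $R$ exists. By (1), $d|R|/2\le d|R|/4+|\Theta|$, and so $|R|\le4|\Theta|/d\le cm/(4d)$.

If $S$ is nonempty, is disjoint from $R$, and has size at most $\kappa$, then $R\cup S$ meets the first condition. It must therefore violate the second, which gives $|\Gamma(S)\setminus\Theta|\ge d|S|/4$. Applying this to the sets $S_i\setminus R$, we get

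$$Q\ \ge\ \frac d4\,(|W|-|R|)\ >\ \mu m-|\Theta|\ \ge\ \ell gm.$$

The two bounds contradict each other. □

**Theorem 11** *If $\varphi$ is unsatisfiable and there is no noise, then every DAG with at most $n/k$ parents per node has loss at least $(1-\varepsilon)n$.*

**Proof:** Fix such a DAG and a topological ordering of it. Let $F$ index the last $\lceil2\rho N\rceil$ data variables in the ordering, and take $W$ from Lemma 10. We bound the number of data variables outside $F$ that are determined by their parents.

Each such variable $Y_r$ gives an identity of linear forms

$$\sum_{r'\in P}Y_{r'}+\sum_\alpha\langle\lambda_\alpha,C_\alpha\rangle=0$$

that involves at most $n/k+1\le2n/k$ observed variables. The set $P$ is disjoint from $F$, and $r$ is its last member in the ordering. Substituting (4) gives

$$\sum_{r'\in P'}Y_{r'}=\sum_\alpha\langle\lambda_\alpha,T_\alpha\rangle, \tag{6}$$

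where, on the block of $\alpha$, the indicator vector of $P'$ is that of $P$ plus $\lambda_\alpha^\top A$. By (2),

$$|P'|\le2Ln/k\le4gL^2m/k\le\kappa.$$

We claim that $P'\subseteq W$. Suppose instead that $S=P'\setminus W$ is nonempty, and let $y\notin\Pi(W\cup S)$. If $\alpha$ occurs in $\Psi_y$, then $P'$ misses the block of $\alpha$. On that block, $\lambda_\alpha^\top A$ therefore equals the indicator vector of $P$, which vanishes on $F$. Hence $\lambda_\alpha\in\Lambda_\alpha$. Keeping only the terms of (6) in the bits of key $y$, we obtain

$$\langle\gamma_y(P'),K_y\rangle=\sum_\alpha\langle\lambda_\alpha,T_\alpha\rangle_y\in\mathcal U_y.$$

Thus $\gamma_y(P')\in U_y$, and so $\gamma_y(S)\in U_y(W)$. This makes $S$ a $W$-weak set, contrary to Lemma 10.

By the claim, the indicator vector of $P$ lies in the span of the unit vectors indexed by $W$ and the rows of $A$ placed on the individual blocks. This span has dimension at most $|W|+q|I|s\le\rho N$. The sets $P$ for different variables have different last members, so their indicator vectors are linearly independent. Consequently, at most $\rho N$ data variables outside $F$ are determined by their parents.

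Every other data variable outside $F$ contributes one bit to the loss. The loss is therefore at least

$$N-\lceil2\rho N\rceil-\rho N\ \ge\ (1-4\rho)N\ \ge\ (1-\varepsilon)n.\qquad\square$$

We can now state the main result.

**Theorem 12** *There is an absolute constant $\theta>0$ such that GAP-LEARN$(k,k^{-\theta})$ is NP-hard for every sufficiently large constant $k$.*

**Proof:** Choose $\theta$ so that the right side of (2) is at most $\varepsilon^{-1/\theta}$ for every $\varepsilon\le1/4$. Run the reduction with $\varepsilon=k^{-\theta}$, and apply (5), Theorem 8 and Theorem 11. □

The limit on the learner's parents has the right order in $n$. Gaussian elimination always finds a DAG that includes $p$ and has at most $H(p)\le\varepsilon n$ parents per node.

### 3.3 EXTENSIONS

In this section, $k$ is a sufficiently large constant and $\varepsilon=k^{-\theta}\le1/4$. A distribution is *$k$-realizable* if some DAG with at most $k$ parents per node includes it.

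We first consider the three oracles of Chickering et al. (2003). They decide conditional independence, return marginal probabilities, and return conditional mutual information. In that paper the last two accept only queries of constant size. We allow queries of any size.

**Corollary 13** *Consider the task of finding, for a $k$-realizable distribution with entropy at most $\varepsilon n$, a DAG with at most $n/k$ parents per node and loss below $(1-\varepsilon)n$. Unless P = NP, no deterministic polynomial-time algorithm does this, even with all three oracles. Unless NP = RP, no randomized polynomial-time algorithm does it with probability $2/3$, even with the oracles and independent samples.*

**Proof:** For a linear distribution, we can draw samples and answer all three kinds of query in polynomial time by Gaussian elimination. Run the algorithm on the distribution built from $\varphi$, stopping it at its time bound. Accept if it returns a DAG with at most $n/k$ parents per node and loss below $(1-\varepsilon)n$. The loss can be computed exactly from ranks. By Theorem 11, we never accept an unsatisfiable formula. By Theorem 8, we accept a satisfiable one whenever the algorithm succeeds. □

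The next result determines the best achievable approximation ratio up to the value of its exponent. Its first half is a standard observation, and Ziegler (2008) gives a deterministic counterpart.

**Corollary 14** *For $k$-realizable distributions with an inference oracle, an expected $1/(k+1)$ fraction of the optimal gain can be obtained in polynomial time. It is NP-hard to obtain more than a $2k^{-\theta}$ fraction, even with $n/k$ parents per node.*

**Proof:** Choose a random ordering, and give each node its best set of at most $k$ predecessors. In an optimal $k$-parent DAG, each node follows all of its parents in this ordering with probability at least $1/(k+1)$. The terms of the gain are nonnegative, so the first claim follows.

In the reduction, each data variable is uniform, so $(1-\varepsilon)n\le\mathcal L(\mathcal G_\emptyset)\le n$. The optimal gain is then at least $(1-2\varepsilon)n\ge n/2$. A DAG with more than a $2\varepsilon$ fraction of this gain has loss below $(1-\varepsilon)n$, and Corollary 13 applies. □

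For the objective studied by Chickering et al. (2003), we obtain an exponential gap. This is optimal up to the constant in the exponent, because a complete DAG has fewer than $2^n$ parameters.

**Corollary 15** *It is NP-hard to distinguish distributions that are represented exactly by a network with at most $2^kn$ parameters from distributions $p$ such that $\mathrm{KL}(p\,\|\,\hat p)\ge(1-2\varepsilon)n$ for every network $\hat p$ with at most $2^{n/k}$ parameters.*

**Proof:** A network with at most $2^{n/k}$ parameters has at most $n/k$ parents per node. Apply Theorem 12, and subtract $H(p)\le\varepsilon n$ from the loss. □

The gap is already present in a dataset of polynomial size. For $t$ records, write the Bayesian information criterion as a cost per record,

$$\mathrm{BIC}(\mathcal G)=\sum_i\Big(\hat H(X_i\mid\mathbf{Pa}_i)+2^{|\mathbf{Pa}_i|}\,\frac{\log t}{2t}\Big),$$

where $\hat H$ denotes empirical entropy.

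**Corollary 16** *Unless NP = RP, the minimum of $\mathrm{BIC}$ over all DAGs cannot be approximated within any constant factor in polynomial time, even for $t=n^3$ records.*

**Proof:** Draw the records from $p$. If $\varphi$ is satisfiable, all but $H(p)\le\varepsilon n$ nodes of the DAG in Theorem 8 are functions of their parents. That DAG has cost at most $\varepsilon n+o(1)$.

Suppose that $\varphi$ is unsatisfiable. Call a parent set *large* if it has at least $2t/\log t$ configurations. A node with a large parent set costs at least $1$. There are $2^{o(t)}$ ways to choose a node, a parent set that is not large, and a Boolean function of those parents. By Hoeffding's inequality, the following holds for all such choices with probability $1-o(1)$: if $H(X_i\mid\mathbf{Pa}_i)=1$, then the function mispredicts $X_i$ on at least a $1/2-o(1)$ fraction of the records. Empirical conditional entropy is at least twice the least error rate, so each such node costs at least $1-o(1)$.

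Given any DAG, replace its large parent sets by empty ones and apply Theorem 11. At least $(1-\varepsilon)n$ nodes then have conditional entropy $1$, and each of them costs at least $1-o(1)$ in the original DAG. Because $\varepsilon$ can be arbitrarily small, a constant-factor approximation would put NP in BPP, which implies NP = RP. □

Finally, we remove the restriction to tables. An *autoregressive model* consists of an ordering of the variables and, for each variable, a Boolean circuit that maps the values of all its predecessors to a rational conditional probability. This covers decision graphs and neural networks with any number of parents. The loss of such a model $\hat p$ is $\mathbb E_p[-\log\hat p(X)]$.

These models can compute parities, so we must now use the noise bits, and we need a computational assumption. The one below is a form of the sparse noisy parity assumption of Alekhnovich (2003). Related versions, which range over all matrices with large dual distance or good expansion, appear in Applebaum et al. (2017) and Applebaum and Kachlon (2019). No earlier result in this paper depends on it.

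**Assumption 17** *Fix constants $D$, $\delta>0$ and $\tau\in(0,1/2)$, and a polynomial size bound. The following holds for all sufficiently large $N'$. Let $M$ be a binary matrix with $N'$ rows and at most $D$ ones in each row and column, in which every set of at most $\delta N'$ rows is linearly independent. Let $x$ be uniform, and let $e$ have independent $\mathrm{Bernoulli}(\tau)$ entries. Then no circuit within the size bound distinguishes $Mx+e$ from a uniform vector with advantage greater than $1/N'$.*

**Theorem 18** *Suppose that Assumption 17 holds and NP $\ne$ RP. Then no polynomial-time algorithm, given samples from a $k$-realizable distribution with entropy at most $\varepsilon n$, outputs with probability $2/3$ an autoregressive model with loss at most $(1-2\varepsilon)n$.*

**Proof:** Let $\tau$ be a power of two between $\varepsilon^2/256$ and $\varepsilon^2/128$. Use the noise $E_r=e_r+b_r\omega_r$, where $e_r$ and $b_r$ are $\mathrm{Bernoulli}(\tau)$, $\omega_r$ is uniform, and all are independent. Then $H(E_r)\le2\sqrt{2\tau}\le\varepsilon/4$, so (5) gives $H(p)\le\varepsilon n$. If $\varphi$ is satisfiable, $p$ is $k$-realizable by Theorem 8.

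We *smooth* a model by replacing each conditional probability $a$ with $(1-1/n)a+1/(2n)$. This adds at most $2$ to the loss and bounds each variable's contribution by $\log 2n$. The loss of a smoothed model can therefore be estimated to within $\varepsilon n/4$ from polynomially many samples. It suffices to prove that, for unsatisfiable $\varphi$ and large $n$, every smoothed model of a given polynomial size has loss at least $(1-\varepsilon)n$. Running the learner and estimating the loss would then put NP in BPP.

*Fixing a prefix.* Fix such a model $\hat p$. Let $F_0$ index the last $\lceil\varepsilon N/2\rceil$ data variables in its ordering, and let $\mathbf X'$ be the variables that precede all of them. The function $f=-\log\hat p(\mathbf X')$ lies between $0$ and $n\log2n$, and the loss is at least $\mathbb E f$.

With probability $1-2^{-\Omega(n)}$, the set $F=\{r\in F_0:b_r=1\}$ has size at least $\tau\varepsilon N/4\ge2\rho N$. Fix values of all the $b_r$ for which this holds, and take $W$ from Lemma 10. Write $Y'_r=Y_r+b_r\omega_r$, and let $(b\omega)_\alpha$ be the vector of the bits $b_r\omega_r$ on the block of $\alpha$.

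*Conditioning.* We condition on the values of:

- all masks, the bits $\omega_r$ with $r\notin F$, and the bits $e_r$ with $r\in W$;
- the forms $\langle\gamma,K_y\rangle$ for every key $y$ and every $\gamma\in U_y(W)$;
- the vectors $T_\alpha+A(b\omega)_\alpha$ for all atoms $\alpha$.

These values determine $Y'_r$ for $r\in W$. Because $C_\alpha=T_\alpha+A(b\omega)_\alpha+AY'_\alpha$, the prefix $\mathbf X'$ is now a fixed affine function of $(Y'_r)_{r\notin W}$.

Apart from the independent bits $e_r$, we have conditioned on linear forms in uniform bits. Consider a combination of these forms that involves only the vectors $K_y$, and let $\lambda_\alpha$ be its coefficient vector on $T_\alpha+A(b\omega)_\alpha$. The bits $\omega_r$ with $r\in F$ occur in no other conditioned form, so they cancel only if $\lambda_\alpha\in\Lambda_\alpha$. The part of the combination in the bits of key $y$ is therefore an element of $\mathcal U_y$ plus a form $\langle\gamma,K_y\rangle$ with $\gamma\in U_y(W)$. That element of $\mathcal U_y$ involves only $K_y$, so its coefficient vector lies in $U_y\subseteq U_y(W)$.

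Thus the conditioning constrains the keys only through the spaces $U_y(W)$. We may write $K_y=K_y^0+G_yx_y$, where $K_y^0$ is fixed, the columns of $G_y$ are a basis of the annihilator of $U_y(W)$, and the $x_y$ are independent and uniform.

*Applying the assumption.* By (3), $(Y'_r)_{r\notin W}$ equals a constant vector plus $Mx+e$, where row $r$ of $M$ has entries $\gamma_{r,y}^\top G_y$ in the columns of each $y\in\Gamma(r)$. Each row has at most $d\beta$ ones, and each column has at most $2Bd$. If a nonempty set $S$ of at most $\kappa$ rows summed to zero, then $\gamma_y(S)\in U_y(W)$ for every $y$, and $S$ would be $W$-weak. So every set of at most $\kappa=\Omega(n)$ rows is independent, and Assumption 17 applies with $N'=N-|W|\ge n/2$.

Replace $(Y'_r)_{r\notin W}$ by a uniform vector. For each integer $j$, the event $f\ge j$ is decided by a polynomial-size circuit, so its probability changes by at most $1/N'$. Summing over $j$ shows that $\mathbb E f$ changes by $O(\log n)$.

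After the replacement, the data variables indexed outside $F_0\cup W$ are independent and uniform. Cross-entropy is at least entropy, so then $\mathbb E f\ge N-|F_0|-|W|$. Averaging over everything that we fixed, the loss is at least

$$(1-\varepsilon/2-2\rho)\,n-O(\log n)\ \ge\ (1-\varepsilon)n$$

for large $n$. □

## 4 CONCLUSION

We have shown that the difficulty of large-sample learning is not confined to finding the simplest model. A sparse network may generate the data and make almost every variable predictable, while it is NP-hard to find a network that predicts more than a small fraction of them. Exact oracles and exponentially large tables do not help. Under Assumption 17, arbitrary efficient conditional distributions do not help either.

The results have three limitations. First, $k$ is a large constant, so they say nothing about networks with two or three parents per node. Second, the exponent of the best approximation ratio is located only between $\theta$ and $1$. Third, our distributions contain deterministic relations, even in Theorem 18. The reduction uses them to let a key be recovered in several ways.

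The third limitation suggests a question. Suppose that every conditional probability of the generative network is bounded away from zero. Can an efficient algorithm then obtain a fraction of the optimal gain that does not depend on $k$?

## References

Abbeel, P., Koller, D., and Ng, A. Y. (2006). Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, 7:1743–1788.

Alekhnovich, M. (2003). More on average case vs approximation complexity. In *Proceedings of FOCS*.

Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66:171–191.

Alekhnovich, M. and Razborov, A. (2001). Lower bounds for polynomial calculus: Non-binomial case. In *Proceedings of FOCS*.

Applebaum, B., Damgård, I., Ishai, Y., Nielsen, M., and Zichron, L. (2017). Secure arithmetic computation with constant computational overhead. In *Proceedings of CRYPTO*.

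Applebaum, B. and Kachlon, E. (2019). Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error. In *Proceedings of FOCS*.

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555.

Benaloh, J. and Leichter, J. (1988). Generalized secret sharing and monotone functions. In *Proceedings of CRYPTO*.

Bhattacharyya, A., Choo, D., Gayen, S., and Myrisiotis, D. (2025). Learnability of parameter-bounded Bayes nets. In *Proceedings of AAAI*. arXiv:2407.00927.

Bhattacharyya, A., Gayen, S., John, P. G., Sen, S., and Vinodchandran, N. V. (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.

Brustle, J., Cai, Y., and Daskalakis, C. (2020). Multi-item mechanisms without item-independence: Learnability via robustness. In *Proceedings of EC*.

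Capalbo, M., Reingold, O., Vadhan, S., and Wigderson, A. (2002). Randomness conductors and constant-degree lossless expanders. In *Proceedings of STOC*.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer.

Chickering, D. M., Meek, C., and Heckerman, D. (2003). Large-sample learning of Bayesian networks is NP-hard. In *Proceedings of UAI*. arXiv:1212.2468.

Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467.

Dasgupta, S. (1999). Learning polytrees. In *Proceedings of UAI*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45:634–652.

Harviainen, J., Sommer, F., and Sorge, M. (2026). Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

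Hirahara, S. (2022). NP-hardness of learning programs and partial MCSP. In *Proceedings of FOCS*.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561.

Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63:2135–2157.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, second edition. MIT Press.

Ziegler, V. (2008). Approximation algorithms for restricted Bayesian network structures. *Information Processing Letters*, 108:60–63.
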